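\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\title{A sharp analysis of the near-orthogonality of the discrete Hankel transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The symmetric $N\times N$ matrix $T$ of the discrete Hankel transform of order $\nu\geq0$ is routinely used as its own inverse, although in general $T^2\neq I$. It is proved that, as $N\to\infty$ and uniformly in $\nu$,
\[
\|T^2-I\|_2=(1+o(1))\,\frac{|\nu^2-1/4|}{4\,(j_{\nu,N+1}^2-\nu^2+1/4)^{3/2}},
\]
where $j_{\nu,n}$ is the $n$th positive zero of $J_\nu$. The error is therefore asymptotic to $1/(16\pi^3N^3)$ at order $0$, and its supremum over all orders is asymptotic to $1/(12\pi N)$. For large $N$ and $\nu$ bounded away from $1/2$, it is also proved that no choice of $N$ sample points and weights for the first $N$ normalized Fourier--Bessel modes reduces the error by more than a constant factor.
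\end{abstract}

\section{Introduction}
The Hankel transform of order $\nu\ge0$, which maps $f$ to $\int_0^\infty f(y)J_\nu(\omega y)\,y\,dy$, is an isometry of $L^2(y\,dy)$ and is its own inverse. Its standard discretization~\cite{Johnson} samples both variables at multiples of the positive zeros $j_1<j_2<\cdots$ of $J_\nu$. In symmetric form this discrete Hankel transform (DHT) is the matrix
\begin{equation}\label{eq:T}
T_{kn}=\frac{2J_\nu(j_kj_n/j_{N+1})}{j_{N+1}\,|J_{\nu+1}(j_k)J_{\nu+1}(j_n)|},\qquad 1\le k,n\le N.
\end{equation}

Applications in optics~\cite{Guizar,Yu}, quantum dynamics~\cite{Lemoine}, and spectral methods on the disk~\cite{Zhou} use $T$ for both the forward and the backward transform. This is exact for $\nu=1/2$, when $T$ is a discrete sine transform. In general it is an approximation, and a remarkably good one: for $\nu=0$ and $N=1$ one already has $T^2-1\approx-2.6\times10^{-5}$. We ask three questions: (1) How large is $T^2-I$? (2) Does it remain small when $\nu$ grows with $N$, as it does in computations on a disk? (3) Would a different grid do better?

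Throughout, we write
\[
\mu=\nu^2-\tfrac14,\qquad S=j_{N+1},\qquad R=\sqrt{S^2-\mu},\qquad g=\frac{2\mu}{R^3},\qquad E=T^2-I .
\]
Theorem~\ref{thm:main} answers (1) and (2). It states that $\|E\|\le C|\mu|/R^3$ for all $\nu\ge0$ and $N\geq1$, with $C$ an absolute constant, and that
\[
\|E\|=(1+o(1))\frac{|\mu|}{4R^3},\qquad N\to\infty,
\]
uniformly in $\nu\geq0$. Here $R^3$ is comparable to $N(N+\nu)^2$. In particular,
\begin{equation}\label{eq:regimes}
\|E\|\sim\frac{|4\nu^2-1|}{16\pi^3N^3}\quad\text{for fixed }\nu\ne\tfrac12,\qquad\qquad \sup_{\nu\ge0}\|E\|\sim\frac1{12\pi N}.
\end{equation}
For large $N$, any algorithm that applies $T$ therefore also inverts it to accuracy $\epsilon$ in $\mathcal O(1+\log(1/\epsilon)/\log N)$ calls, whatever the order.

Theorem~\ref{thm:opt} answers (3). Keep the $N$ Fourier--Bessel modes and their normalization, but let the $N$ sample points and their weights be arbitrary. If $N$ is large and $\nu$ is bounded away from $1/2$, then the error is at least a constant times $|\mu|/R^3$. This covers all integer orders with a single constant. In that range no transform of this form is exactly orthogonal, and the classical grid is optimal up to a constant factor.

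The main difficulty is that for large $\nu$ the matrix $T$ contains oscillatory, transitional, and exponentially small values of $J_\nu$. We avoid the last two kinds altogether. An exact quadrature formula turns each entry of $E$ into a sum of integrals over $z\ge S$, where every function involved is oscillatory. These integrals show that, up to signs, the bottom right corner of $E$ resembles $g/\pi$ times the Hilbert-type matrix $pq/(p+q)^3$, whose norm is $\pi/8$.

Our notation is as follows. The norm $\|\cdot\|$ is the Euclidean or spectral norm. We write $a\lesssim b$ for $a=\mathcal O(b)$, and $a\asymp b$ if also $b\lesssim a$. Unless stated otherwise, implied constants are absolute and limits as $N\to\infty$ are uniform in $\nu$. Indices counted from the end are denoted by $p=N+1-m$ and $q=N+1-n$.

Section~\ref{sec:existing} reviews earlier work and Section~\ref{sec:tools} collects the properties of Bessel functions that we need. We estimate the entries of $E$ in Section~\ref{sec:entries} and its norm in Section~\ref{sec:norm}. Arbitrary grids are treated in Section~\ref{sec:opt}.

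\section{Existing results}\label{sec:existing}
The related literature is of three kinds.

\subsection{Approximate orthogonality}
Finite transforms on Bessel zeros with approximate inverses go back to Jerri~\cite{Jerri}. The relation $T^2\approx I$ for large $N$ is due to Johnson~\cite{Johnson}. It is supported numerically in~\cite{Guizar,Lemoine,Yu}, it underlies the operational calculus in~\cite{Baddour}, and it is sometimes used as an identity~\cite[(6)]{Zhou}. We know of no earlier bound on $\|E\|$, even for $\nu=0$.

\subsection{Fast algorithms}
Townsend~\cite{Townsend} computes the DHT of order $0$ in $\mathcal O(N(\log N)^2/\log\log N)$ operations, and Beckman and O'Neil~\cite{Beckman} treat nonuniform points and moderate orders. Our starting point is the last experiment in~\cite{Townsend}. There, a scaled DHT is applied twice to a Gaussian vector $c$, and the maximum error is observed to decay like $\mathcal O(N^{-2})$ until rounding errors take over. The error vector is $D^{-1/2}ED^{1/2}c$ with $D$ diagonal and $D_{nn}\asymp n$. Theorem~\ref{thm:main} bounds it by $\mathcal O(N^{-5/2}\|c\|)$, which proves the observed bound whenever $\|c\|=\mathcal O(\sqrt N)$.

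\subsection{Exact orthogonality}
With infinitely many points there is an exact quadrature formula on Bessel zeros, due to Frappier and Olivier~\cite{FO} and Grozev and Rahman~\cite{GR}. It is the closest rigorous result to ours and we rely on it. Exactly orthogonal finite transforms can be obtained by changing the kernel, as in~\cite{Serov} for spherical Bessel functions.

\section{Three properties of Bessel functions}\label{sec:tools}
We need (1) estimates for the modulus and phase that are uniform in $\nu$; (2) the quadrature formula; and (3) a bound on the number of zeros of a Fourier--Bessel expansion.

\subsection{The modulus and the phase}
Define
\[
w(z)=\frac{\pi z}2\left(J_\nu(z)^2+Y_\nu(z)^2\right),\quad \theta(z)=\int_0^z\frac{dz'}{w(z')},\quad \gamma=-2\frac{dw}{dz},\quad r=\sqrt{z^2-\mu}.
\]
By~\cite[\S10.18]{DLMF}, the functions $u=\sqrt{\pi z/2}\,J_\nu(z)=\sqrt w\sin\theta$ and $\sqrt w\cos\theta$ solve $u''+Qu=0$ with $Q=r^2/z^2$. Also $\theta(j_n)=n\pi$, and $w\to1$ as $z\to\infty$. We often use $\theta$ as the independent variable, so that $\partial_\theta=w\,\partial_z$.

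\begin{lemma}\label{lem:phase}
For $\nu\ge0$ and $z\ge j_1$ we have $r>0$, $\theta\asymp r^3/z^2$, $w\asymp z/r$, and
\[
w=\frac zr\left(1+\mathcal O\Big(\frac{|\mu|}{z^2\theta^2}\Big)\right),\quad
\gamma=\frac{2\mu}{r^3}\left(1+\mathcal O(\theta^{-2})\right),\quad
|\partial_\theta^i\gamma|\lesssim\frac{|\mu|}{r^3\theta^{i}}\quad(i\le2).
\]
If $\mu\ge0$, then $w$ is nonincreasing and $w\le z/r$. If $\mu<0$, then $w$ is increasing and $w<1$.
\end{lemma}
\begin{proof}
If $\mu=0$, then $w=1$ and there is nothing to prove.

Let $\mu<0$, so that $2<j_1<\pi$. The monotonicity is in~\cite[\S13.74]{Watson}. The function $w-1-\mu/(2z^2)$ is entire in $\mu$ and vanishes at $\mu=0$. By Hankel's expansions~\cite[\S10.17(iv)]{DLMF} it is $\mathcal O(|z|^{-4})$, uniformly for complex $|\mu|\le1$, $|z|\ge1$, and $\operatorname{Re}z\ge0$. The Schwarz lemma improves this to $\mathcal O(|\mu||z|^{-4})$, and Cauchy's estimates allow us to differentiate in $z$. Since $w\asymp1$ and $r\asymp z\asymp\theta$, all the claims follow.

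Let $\mu>0$. Then $(-1)^nw^{(n)}\ge0$ for all $n\geq0$~\cite{Hartman,LS}, where the derivatives are in $z$. As a sum of squares of solutions, $w$ satisfies
\begin{equation}\label{eq:appell}
4Qw'+2Q'w=-w''' .
\end{equation}
For $z>\sqrt\mu$ this gives $(\sqrt Qw)'=|w'''|/(4\sqrt Q)\geq0$, and hence $w\le Q^{-1/2}=z/r$. The sign of $Q^{(i)}$ is $(-1)^{i+1}$ for $i\geq1$, so differentiating~\eqref{eq:appell} gives
\[
4Q|w^{(n)}|=\sum_{i=1}^nc_{n,i}|Q^{(i)}||w^{(n-i)}|-|w^{(n+2)}|,\qquad c_{n,i}>0 .
\]
The functions $(-1)^n(z/r)^{(n)}$ obey the same recurrence without the last term. By induction,
\begin{equation}\label{eq:envelope}
|w^{(n)}|\le|(z/r)^{(n)}|\lesssim\mu r^{-3}(z/r^2)^{n-1},\qquad n=1,2,3 .
\end{equation}
Put $\Theta=r^3/z^2$. Since $Q$ increases and $(z/r)''=3\mu z/r^5$,
\begin{equation}\label{eq:wkb}
0\le1-\sqrt Q\,w=\int_z^\infty\frac{|w'''|}{4\sqrt Q}\le\frac{w''(z)}{4\sqrt{Q(z)}}\le\frac{3\mu}{4z^2\Theta^2}.
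\end{equation}

On $(0,\sqrt\mu]$ the function $u$ is positive, convex, and increasing. Sturm comparison on $[\sqrt\mu,j_1]$ then gives $\pi/2\le(j_1-\sqrt\mu)\sqrt{Q(j_1)}\le\Theta(j_1)$. In the other direction, $\pi=\theta(j_1)\ge\int_{\sqrt\mu}^{j_1}\sqrt Q\,dz\ge\Theta(j_1)/3$. Thus~\eqref{eq:wkb} is below $1/3$ for $z\ge j_1$, and $w\asymp z/r$. Both $d\theta/dr$ and $d\Theta/dr$ are now comparable to $r^2/z^2$, so $\theta\asymp\Theta$. The estimate for $w$ is~\eqref{eq:wkb}. The estimates for $\gamma$ follow from~\eqref{eq:envelope} and from $\gamma=2\mu w/(zr^2)+w'''/(2Q)$, which is~\eqref{eq:appell}.
\end{proof}

We record some immediate consequences. For $z\ge j_1$,
\begin{equation}\label{eq:conseq}
\frac{dr}{d\theta}=\frac{zw}r=\frac{z^2}{r^2}\left(1+\mathcal O(\theta^{-2})\right),\quad \frac{dr}{d\theta}\asymp\frac r\theta\asymp w^2,\quad \frac{|\mu|}{r^3}\lesssim\frac1\theta,\quad \theta\lesssim r\lesssim\theta+(|\mu|\theta)^{\frac13}.
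\end{equation}
Moreover $R^3\asymp NS^2$, $S\asymp N+\nu$, and $r/R\lesssim(\theta/N)^{1/3}$ for $j_1\le z\le S$.

It is convenient to map the zeros to a grid $0=x_{N+1}<x_N<\cdots<x_1<1$. Set
\[
r_n=r(j_n),\qquad x_n=1-\frac{r_n}R,\qquad h_n=\frac{\pi j_n^2}{Rr_n^2},\qquad h=h_{N+1}\asymp\frac1N .
\]

\begin{lemma}\label{lem:grid}
For $1\le n\le N$ the ratio $h_n/(x_n-x_{n+1})$ is both $\asymp1$ and $1+\mathcal O(1/n)$. Furthermore, $x_n\gtrsim q/N$ and $h_n\lesssim N^{-1}+N^{-1/3}x_n$. If $q$ is fixed and $N\to\infty$, then $h_n\sim h$ and $x_n\sim qh$.
\end{lemma}
\begin{proof}
We have $x_n-x_{n+1}=R^{-1}\int_{n\pi}^{(n+1)\pi}(dr/d\theta)\,d\theta$ and $\partial_\theta\log(z^2/r^2)=\mathcal O(1/\theta)$. With~\eqref{eq:conseq} this proves the first and last statements. Since $j_n/r_n\gtrsim S/R$, we have $h_n\gtrsim h$, and so $x_n\gtrsim q/N$. Finally, $h_n\asymp r_n/(nR)\lesssim n^{-2/3}N^{-1/3}$. This is $\mathcal O(1/N)$ if $n\ge N/2$, and otherwise $x_n\gtrsim1$.
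\end{proof}

\subsection{An exact quadrature formula}
Let $f$ be an even entire function of exponential type at most $2$, and suppose that $\Phi(z)=z^{2\nu+1}f(z)$ is integrable on $(0,\infty)$. Then~\cite{FO,GR}
\begin{equation}\label{eq:quad}
\int_0^\infty\Phi(z)\,dz=\pi\sum_{k=1}^\infty w(j_k)\Phi(j_k),\qquad \pi w(j_k)=\frac2{j_kJ_{\nu+1}(j_k)^2}.
\end{equation}

\subsection{The zeros of a Fourier--Bessel expansion}
The modes
\[
\varphi_n(y)=\sqrt{2y}\,\frac{J_\nu(j_ny)}{|J_{\nu+1}(j_n)|}
\]
are orthonormal in $L^2(0,1)$. They satisfy $\varphi_n''=(\mu y^{-2}-j_n^2)\varphi_n$, $\varphi_n(1)=0$, and $\varphi_n'(1)=(-1)^n\sqrt2j_n$. The next lemma is Sturm's theorem. We repeat Liouville's argument (see~\cite{BH}) because the endpoint $0$ is singular.

\begin{lemma}\label{lem:sturm}
A nonzero linear combination of $\varphi_1,\ldots,\varphi_N$ has at most $N-1$ distinct zeros in $(0,1)$.
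\end{lemma}
\begin{proof}
Let $f=\sum_{i\le n}c_i\varphi_i$, with $c_n\ne0$, have $M\ge1$ zeros, so that $n\geq2$. The Wronskian $f'\varphi_1-f\varphi_1'$ vanishes at $0$, at $1$, and, by Rolle's theorem for $f/\varphi_1$, at $M-1$ interior points. Its derivative is $-\varphi_1\sum(j_i^2-j_1^2)c_i\varphi_i$, so this last sum has at least $M$ zeros. Iterate and rescale. After division by $y^{\nu+1/2}$ the iterates are entire, vanish at $1$, and converge to $y^{-\nu-1/2}\varphi_n$. This limit has exactly $n$ zeros in $[0,1]$, all simple. Hurwitz's theorem gives $M\le n-1$.
\end{proof}

\section{The entries of $T^2-I$}\label{sec:entries}
We first derive an exact formula for $E_{mn}$. From it we obtain a bound for every entry, and then a limit for the entries in the bottom right corner.

\subsection{An exact formula}
Fix $1\le m,n\le N$. For $z\ge S$ let
\[
t=\theta-(N+1)\pi,\qquad \rho=w^2,\qquad \delta_m=1-j_m^2/S^2,\qquad \alpha=\delta_m\rho,\qquad\beta=\delta_n\rho .
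\]
Also let $\delta=\delta_m+\delta_n$, $\Sigma=\alpha+\beta$, and $d=(\alpha-\beta)^2$. In this section primes denote derivatives in $t$, so $\rho'=-\gamma\rho$. Note that
\begin{equation}\label{eq:delta}
\delta_m=\frac{\pi x_m(2-x_m)}{hR}\asymp\frac{Nx_m}R .
\end{equation}
As a function of $z$, $\varphi_m(z/S)$ is annihilated by $\partial_z^2+Q-\delta_m$. The Liouville transformation therefore gives
\begin{equation}\label{eq:liouville}
\varphi_m(z/S)=(-1)^m\frac{j_m}S\sqrt{2w(S)w(z)}\,\psi_m(t),\qquad \psi_m''=(\alpha-1)\psi_m,
\end{equation}
with $\psi_m(0)=0$ and $\psi_m'(0)=1$.

If $\mu\ge0$, then $1-\alpha$ is nondecreasing and at least $r_m^2/R^2$, so $\psi_m^2+\psi_m'^2/(1-\alpha)$ is nonincreasing. If $\mu<0$, then $1-\alpha$ is decreasing and at least $j_m^2/S^2$, so $(1-\alpha)\psi_m^2+\psi_m'^2$ is nonincreasing. In both cases
\begin{equation}\label{eq:energy}
0<\alpha<1,\qquad 1-\alpha\gtrsim r_m^2/R^2,\qquad \psi_m^2+\psi_m'^2\lesssim R^2/r_m^2 .
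\end{equation}

The vector $Y=(\psi_m\psi_n,\ \psi_m\psi_n',\ \psi_m'\psi_n,\ \psi_m'\psi_n')^\intercal$ satisfies $Y(0)=e_4$, $\|Y\|\lesssim R^2/(r_mr_n)$, and
\[
Y'=AY,\qquad A=\begin{pmatrix}0&1&1&0\\ \beta-1&0&0&1\\ \alpha-1&0&0&1\\0&\alpha-1&\beta-1&0\end{pmatrix}.
\]
Let $\omega$ range over $2,4,6,\ldots$. The skew-symmetric part of $A$ has norm $2-\Sigma/2$. Hence $G=(A+{\rm i}\omega)^{-1}$ exists and $\|G\|\le1/\lambda$, where $\lambda=\omega-2+\Sigma/2\ge\omega\Sigma/4$. Multiplying by $A+{\rm i}\omega$ verifies that
\begin{equation}\label{eq:row}
\begin{aligned}
e_1^\intercal G&=\Delta^{-1}\left({\rm i}\omega(2-\Sigma-\omega^2),\ \ \omega^2+\beta-\alpha,\ \ \omega^2+\alpha-\beta,\ \ 2{\rm i}\omega\right),\\
\Delta&=\omega^2(\omega^2-4+2\Sigma)+d .
\end{aligned}
\end{equation}
For a row vector $v(t)$ with $v$ and $(vG)'$ integrable, integration by parts gives
\begin{equation}\label{eq:parts}
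\int_0^\infty vYe^{{\rm i}\omega t}dt=-(vG)(0)\,e_4-\int_0^\infty(vG)'\,Ye^{{\rm i}\omega t}dt .
\end{equation}
Repeated use of~\eqref{eq:parts} produces the row vectors
\[
v_1=\rho\,e_1^\intercal G,\qquad v_2=v_1'G,\qquad v_3=v_2'G .
\]

To bound them, let $\mathcal D=\rho\,\partial_\rho$. From $\mathcal DG=-G(\mathcal DA)G$, $\mathcal D^2A=\mathcal DA$, and $\|\mathcal DA\|\le\Sigma$ we get $\|\mathcal D^iG\|\lesssim1/\lambda$ for $i\le3$. Write $v_1'=-\gamma\rho\,b$, where $b=\partial_\rho v_1$. For $\omega\ge4$ it follows that $\|\mathcal D^ib\|\lesssim1/\omega$ for $i\le2$. This bound also holds for $\omega=2$, even though $\lambda$ may then be small, because $\rho$ cancels a factor of $\Delta=8\Sigma+d$. Indeed, with $\varrho=(\delta_m-\delta_n)/\delta$ and $Z_m=\psi_m'-{\rm i}\psi_m$, formula~\eqref{eq:row} gives
\begin{equation}\label{eq:b}
bY=\frac{-16{\rm i}\,\psi_m\psi_n+8\varrho\,(\psi_m'\psi_n-\psi_m\psi_n')-4{\rm i}\varrho^2Z_mZ_n}{(8+\varrho^2\Sigma)^2},\qquad\omega=2 .
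\end{equation}
By Lemma~\ref{lem:phase} and~\eqref{eq:conseq}, each further derivative in $t$ contributes a factor $\mathcal O(1/\theta)$. Since $\rho\theta\asymp r$, we obtain
\begin{equation}\label{eq:vbounds}
\|v_2\|+\theta\|v_2'\|\lesssim\frac{|\mu|\rho}{r^3\omega\lambda},\qquad
\|v_3\|+\theta\|v_3'\|\lesssim\frac{|\mu|\rho}{r^3\omega\lambda^2\theta}\lesssim\frac{|\mu|}{r^4\omega^3\delta^2}.
\end{equation}
These bounds are integrated using $dt/\theta\asymp dr/r$.

\begin{proposition}\label{prop:exact}
For $\nu\geq0$ and $1\le m,n\le N$,
\begin{equation}\label{eq:exact}
E_{mn}=(-1)^{m+n}\,\frac{4j_mj_nw(S)}{S^3}\sum_{\omega=2,4,\ldots}I_\omega,\qquad I_\omega=\operatorname{Re}\int_0^\infty v_1'Ye^{{\rm i}\omega t}dt .
\end{equation}
\end{proposition}
\begin{proof}
Let $\Phi(z)=\varphi_m(z/S)\varphi_n(z/S)/S$. Since $T_{kn}=\sqrt{\pi w(j_k)/S}\,\varphi_n(j_k/S)$ and $T$ is symmetric,
\[
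E_{mn}=\pi\sum_{k=1}^Nw(j_k)\Phi(j_k)-\int_0^S\Phi(z)\,dz .
\]
Let $H=H_0(\epsilon z)$, where $H_0$ is a real even Schwartz function with compactly supported Fourier transform and $H_0(0)=1$. Since $j_m+j_n<2S$, formula~\eqref{eq:quad} applies to $\Phi H$ for small $\epsilon$. So the quadrature error for $\Phi H$ on $[0,S]$ is minus the error on $[S,\infty)$. In the variable $t$ the latter is the error of the trapezium rule with step $\pi$ for $w\Phi H$, which vanishes at $t=0$. By~\eqref{eq:liouville} and Poisson summation,
\[
E_{mn}=-(-1)^{m+n}\frac{4j_mj_nw(S)}{S^3}\lim_{\epsilon\to0}\sum_\omega\operatorname{Re}\int_0^\infty H\rho\,e_1^\intercal Ye^{{\rm i}\omega t}dt .
\]
Apply~\eqref{eq:parts} with $v=H\rho e_1^\intercal$. The boundary term is purely imaginary by~\eqref{eq:row}, so it drops out. Apply~\eqref{eq:parts} again with $v=(Hv_1)'$, for which $vG=Hv_2+H'v_1G$.

For fixed $\nu$ and $N$, the suprema of $v_1G$ and $v_2$ and the $L^1$ norms of $(v_1G)'$, $v_2$, and $v_2'$ are all $\mathcal O(\omega^{-2})$. Also $H\to1$ boundedly and $\|H'\|_\infty+\|H''\|_1\to0$. We may therefore pass to the limit in each term. The result is $\operatorname{Re}\,[v_2(0)e_4+\int_0^\infty v_2'Ye^{{\rm i}\omega t}dt]$, which equals $-I_\omega$ by~\eqref{eq:parts}.
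\end{proof}

\subsection{A bound for every entry}
The leading part of $I_\omega$ is $-v_2(0)e_4$, and it can be found in closed form. The matrices $A$, $G$, and $\mathcal DG$ are symmetric about the antidiagonal, so $e_1^\intercal(\mathcal DG)Ge_4=\frac12\mathcal D(e_1^\intercal G^2e_4)$. Also $G^2={\rm i}\,\partial_\omega G$. Hence, by~\eqref{eq:row},
\begin{equation}\label{eq:v2}
v_2e_4=\gamma\rho\,(2+\mathcal D)\,\partial_\omega\frac\omega\Delta=2\gamma\rho\,\partial_\omega f,\qquad f=\frac{\omega^3(\omega^2-4+\Sigma)}{\Delta^2}.
\end{equation}
Let $F=-\sum_{\omega=2,4,\ldots}\partial_\omega f$. The sharp constant in our main theorem comes from the following inequality.

\begin{lemma}\label{lem:kernel}
If $\alpha=1-k^2$ and $\beta=1-l^2$ with $0<k,l<1$, then
\[
0\le8kl\,F\le\frac{(1-k)(1-l)}{(2-k-l)^3}.
\]
\end{lemma}
\begin{proof}
Regard $\Sigma\in(0,2)$ and $d\in[0,\Sigma^2]$ as independent variables, and note that $\Sigma^2-d=4\alpha\beta$. Let $a(\omega)=\omega(\omega+2)+\Sigma$ and $\phi=1/(4a)-\Sigma/(8a^2)$. When $d=\Sigma^2$ we have $\Delta=a(\omega-2)a(\omega)$ and $f=\phi(\omega-2)-\phi(\omega)$, so the sum telescopes to $F=-\partial_\omega\phi(0)=0$. Thus in general $F=\sum_\omega F_\omega$, where $F_\omega$ is the integral of $\partial_d\partial_\omega f$ from $d$ to $\Sigma^2$.

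For $\omega\ge4$, the numerator $\mathsf n$ of $f$ satisfies $0\le\omega\,\partial_\omega\mathsf n\le6\mathsf n$, and $\omega\,\partial_\omega\Delta\ge2\Delta$. Therefore
\[
0\le\partial_d\partial_\omega f=\frac{6\mathsf n\,\partial_\omega\Delta}{\Delta^4}-\frac{2\,\partial_\omega\mathsf n}{\Delta^3}\le\frac{24(\omega^2-2)}{\omega^4(\omega^2-4)^3}.
\]
The right-hand sides sum to less than $10^{-3}$, so $0\le\sum_{\omega\ge4}F_\omega\le\alpha\beta/250$.

For $\omega=2$ we compute $-\partial_\omega f=(32(\Sigma^2-d)-12\Sigma d)/(8\Sigma+d)^3$. The derivative of $d/(8\Sigma+d)^3$ in $d$ lies between $0$ and $(8\Sigma+d)^{-3}$, which decreases in $d$. It follows that
\[
0\le F_2\le\frac{(128+48\Sigma)\alpha\beta}{(8\Sigma+d)^3}.
\]

Put $\sigma=k+l$, $\tau=k-l$, and $\varepsilon=2-\sigma$, so that $|\tau|\le\min(1,\varepsilon)$. Then $8\Sigma+d=(4-\sigma^2)(4-\tau^2)$ and
\[
4kl=\sigma^2-\tau^2,\qquad 4(1+k)(1+l)\le(2+\sigma)^2,\qquad 128+48\Sigma\le8(28-3\sigma^2).
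\]
Using also $\sigma^2(2+\sigma)^2\varepsilon\le16$, we find that
\begin{equation}\label{eq:ratio}
\frac{8klF\,\varepsilon^3}{(1-k)(1-l)}\le\frac{\sigma^2(28-3\sigma^2)}{16(2+\sigma)}\cdot\frac{1-\tau^2/\sigma^2}{(1-\tau^2/4)^3}+0.032\,\varepsilon^2 .
\end{equation}
The first fraction on the right equals $1-c\varepsilon^2$, where $c=\frac3{16}(2+\sigma)-\frac1{4(2+\sigma)}\ge\frac14$. The second is at most $\exp((\frac78-\sigma^{-2})\tau^2)$. On $(0,2]$ the function $c+\sigma^{-2}$ decreases to $\frac{15}{16}$, so $\frac78-\sigma^{-2}\le c-\frac1{16}$. Hence~\eqref{eq:ratio} is at most $e^{-\varepsilon^2/16}+0.032\,\varepsilon^2$. This is convex in $\varepsilon^2$, equals $1$ at $\varepsilon=0$, and is less than $1$ at $\varepsilon=2$.
\end{proof}

\begin{proposition}\label{prop:bound}
There is an absolute constant $C$ such that $|E_{mn}|\le|g|\,(B_{mn}/\pi+C\widetilde B_{mn})$ for all $\nu\geq0$ and $1\le m,n\le N$, where
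\[
B_{mn}=\frac{\sqrt{h_mh_n}\,x_mx_n}{(x_m+x_n)^3},\qquad \widetilde B_{mn}=\frac{\sqrt{h_mh_n}}{N(x_m+x_n)^2}.
\]
\end{proposition}
\begin{proof}
Two applications of~\eqref{eq:parts}, together with~\eqref{eq:vbounds}, give
\[
I_\omega=-v_2(0)e_4+\mathcal O\Big(\frac{R^2}{r_mr_n}\cdot\frac{|\mu|}{R^4\omega^3\delta^2}\Big).
\]
Insert this into~\eqref{eq:exact}, and use~\eqref{eq:v2}, \eqref{eq:delta}, and $R^3\asymp NS^2$. With $F$ evaluated at $t=0$, we get
\[
(-1)^{m+n}E_{mn}=\frac{8j_mj_nw(S)^3\gamma(S)}{S^3}\,F+\mathcal O(|g|\widetilde B_{mn}).
\]
By Lemma~\ref{lem:phase}, $\alpha(0)=(1-r_m^2/R^2)(1+\mathcal O(|g|/N))$, and $|g|\lesssim r_m^2/R^2$ because $|\mu|\lesssim r_m^3$. Thus, for $k=\sqrt{1-\alpha(0)}$, the ratios $kR/r_m$ and $(1-k)/x_m$ are $1+\mathcal O(1/N)$. They are also $\asymp1$, by~\eqref{eq:energy} and $w\asymp z/r$. The same holds for $l=\sqrt{1-\beta(0)}$ with $n$ in place of $m$.

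Since $j_mj_n/(Rr_mr_n)=\sqrt{h_mh_n}/\pi$, Lemmas~\ref{lem:phase} and~\ref{lem:kernel} bound the leading term by $(1+\mathcal O(1/N))|g|B_{mn}/\pi$. Finally, $B_{mn}/N\le\widetilde B_{mn}$.
\end{proof}

\subsection{The entries in the corner}
When $p$ and $q$ are bounded, $\widetilde B_{mn}$ is as large as $B_{mn}$ and Proposition~\ref{prop:bound} loses a constant factor. For these entries we find the exact limit.

\begin{proposition}\label{prop:corner}
Fix $p,q\ge1$. As $N\to\infty$, uniformly in $\nu\ne1/2$,
\[
\frac{(-1)^{p+q}E_{mn}}g\to\frac{pq}{\pi(p+q)^3}\,\vartheta_{p+q},\qquad \vartheta_i=\frac12\int_0^\infty\frac{y^2e^{-y}\,dy}{1+y^2/(\pi i)^2}.
\]
Here $0<\vartheta_i<1$ and $\vartheta_i\to1$ as $i\to\infty$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:grid} and~\eqref{eq:delta}, $R\delta_m\to2\pi p$ and $R\delta_n\to2\pi q$. Moreover $\|Y\|\lesssim1$, $\rho\lesssim R/N$, $\Sigma\to0$, and $4j_mj_nw(S)/S^3\sim4/R$. The first bound in~\eqref{eq:vbounds} gives $\sum_{\omega\ge4}|I_\omega|\lesssim|g|R/N$, so only $I_2$ contributes to the limit.

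Change variables to $s=R^{-1}\int_0^t\rho\,dt$, so that
\[
I_2=-R\operatorname{Re}\int_0^\infty\gamma\,bYe^{2{\rm i}t}\,ds .
\]
Lemma~\ref{lem:phase} gives $R\,ds=(1+\mathcal O(N^{-2}))\,dr$. Hence $\gamma=(1+o(1))\,g\,(1+s)^{-3}$ uniformly for $s\ge0$. The derivative $dt/ds=R/\rho$ is monotone and $\gtrsim N$. By van der Corput's lemma, the integrals of $e^{2{\rm i}t}$ and $e^{4{\rm i}t}$ over any interval in $s$ are $\mathcal O(1/N)$. After an integration by parts, their integrals against uniformly bounded and uniformly Lipschitz functions over bounded intervals tend to $0$.

Let $\zeta_m=e^{{\rm i}t}Z_m$. Since $\psi_m=\frac{\rm i}2(Z_m-\overline Z_m)$, equation~\eqref{eq:liouville} becomes
\[
\frac{d\zeta_m}{ds}=\frac{{\rm i}R\delta_m}2\left(\zeta_m-\overline\zeta_me^{2{\rm i}t}\right),\qquad\zeta_m(0)=1 .
\]
So $\zeta_m$ is uniformly bounded and Lipschitz, and the integral of the oscillatory term tends to $0$. Gronwall's inequality gives $\zeta_m\to e^{{\rm i}\pi ps}$ locally uniformly. Likewise $\zeta_n\to e^{{\rm i}\pi qs}$.

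In~\eqref{eq:b} we have $e^{2{\rm i}t}Z_mZ_n=\zeta_m\zeta_n$, $\psi_m'\psi_n-\psi_m\psi_n'=\operatorname{Im}(\zeta_m\overline\zeta_n)$, and
\[
e^{2{\rm i}t}\psi_m\psi_n=-\tfrac14(\zeta_m-\overline\zeta_me^{2{\rm i}t})(\zeta_n-\overline\zeta_ne^{2{\rm i}t}).
\]
Up to $o(1)$ and terms carrying $e^{2{\rm i}t}$ or $e^{4{\rm i}t}$, the function $bYe^{2{\rm i}t}$ is therefore ${\rm i}(1-\varrho^2)\zeta_m\zeta_n/16$. The weight $(1+s)^{-3}$ controls the tail, and $1-\varrho^2\to4pq/(p+q)^2$. Thus
\[
\frac{4I_2}{gR}\to\frac{pq}{(p+q)^2}\int_0^\infty\frac{\sin(\pi(p+q)s)}{(1+s)^3}\,ds .
\]
Substituting $(1+s)^{-3}=\frac12\int_0^\infty y^2e^{-(1+s)y}dy$ gives the stated form.
\end{proof}

\section{The norm of $T^2-I$}\label{sec:norm}
\subsection{A Hilbert-type inequality}
We bound $\|B\|$ by the Schur test, as is classical for kernels that are homogeneous of degree $-1$~\cite[Chap.~IX]{HLP}.

\begin{lemma}\label{lem:schur}
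We have $\|B\|\lesssim1$, and $\|B\|\le\pi/8+o(1)$ as $N\to\infty$.
\end{lemma}
\begin{proof}
Let $\chi(t)=\sqrt t/(1+t)^3$, so that $\int_0^\infty\chi=\pi/8$. The Schur test with the vector $(\sqrt{h_n/x_n})_n$ gives
\[
\|B\|\le\max_m\sum_{n=1}^N\frac{h_n}{x_m}\chi(t_n),\qquad t_n=\frac{x_n}{x_m}.
\]
By Lemma~\ref{lem:grid} the $n$th term is $\lesssim\int_{t_{n+1}}^{t_n}(1+t)^{-5/2}dt$. This proves the first claim. It also shows that the terms with $t_{n+1}\ge M$ contribute $\mathcal O(M^{-3/2})$, so we may restrict to $t_{n+1}<M$ for a fixed large $M$.

Take any sequence of triples $(\nu,N,m)$ with $N\to\infty$. After passing to a subsequence, either $p\to\infty$ or $p$ is constant. If $p\to\infty$, then $t_n-t_{n+1}\lesssim1/p+N^{-1/3}t_n$ tends to $0$. We have a Riemann sum for $\chi$ with vanishing mesh, up to factors $1+\mathcal O(1/n)$, and its upper limit is at most $\pi/8$.

If $p$ is constant, then boundedly many terms remain, and the $n$th tends to $\chi(q/p)/p$. This equals $q\,c(q)$ for the completely monotone function $c(x)=p^{3/2}x^{-1/2}(p+x)^{-3}$. For $y>0$,
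\[
\sum_{q\ge1}qe^{-qy}=\frac1{4\sinh^2(y/2)}\le\frac1{y^2}=\int_0^\infty xe^{-xy}dx .
\]
Since $c$ is a positive mixture of exponentials, $\sum_qq\,c(q)\le\int_0^\infty x\,c(x)\,dx=\pi/8$.
\end{proof}

\subsection{The sharp estimate}
We can now prove our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that $\|T^2-I\|\le C|\mu|/R^3$ for all $\nu\ge0$ and $N\ge1$. Moreover,
\[
\lim_{N\to\infty}\ \sup_{\nu\ge0,\ \nu\ne1/2}\left|\frac{R^3}{|\mu|}\,\|T^2-I\|-\frac14\right|=0 .
\]
In particular,~\eqref{eq:regimes} holds.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:grid}, for every $P\ge1$,
\begin{equation}\label{eq:HS}
\sum_{p+q>P}\widetilde B_{mn}^2\lesssim\frac1{N^2}\int_0^1\!\!\int_0^1\frac{dx\,dy}{(x+y+P/N)^4}\lesssim\frac1{P^2}.
\end{equation}
Taking $P=1$ gives $\|\widetilde B\|\lesssim1$. Proposition~\ref{prop:bound} and Lemma~\ref{lem:schur} then give $\|E\|\lesssim|g|$.

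For the limit we must show that $\|E\|/|g|\to1/8$. Fix $P$. If $p+q\le P$, then $B_{mn}\to pq/(p+q)^3$, so $|E_{mn}/g|\le B_{mn}/\pi+o(1)$ by Proposition~\ref{prop:corner}. For the other entries we use Proposition~\ref{prop:bound} and~\eqref{eq:HS}. This yields
\[
\|E\|/|g|\le\|B\|/\pi+\mathcal O(1/P)+o(1)\le\tfrac18+\mathcal O(1/P)+o(1),
\]
and $P$ is arbitrary.

For the lower bound, take the Rayleigh quotient of $E/g$ at the vector with entries $(-1)^pp^{-1/2}$ for $p\le P$ and $0$ otherwise. By Proposition~\ref{prop:corner} its limit is at least
\[
\Big(\sum_{p\le P}\frac1p\Big)^{-1}\sum_{i=2}^P\frac{\vartheta_i}{\pi i^3}\sum_{p<i}\sqrt{p(i-p)} .
\]
The inner sum is asymptotic to $\pi i^2/8$, so this tends to $1/8$ as $P\to\infty$.

It remains to deduce~\eqref{eq:regimes}. For fixed $\nu$ we have $R\sim\pi N$. For $\mu<0$ we have $\|E\|\lesssim N^{-3}$. For $\mu>0$, Lemma~\ref{lem:phase} and~\eqref{eq:conseq} give
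\[
\frac{R^3}{3S^2}\le\int_0^R\frac{r^2\,dr}{r^2+\mu}=\pi N+\mathcal O(1)\le\frac{R^3}{3\mu}.
\]
Hence $\mu/R^3\le(1+o(1))/(3\pi N)$. Equality holds asymptotically when $S^2\sim\mu$, which by~\eqref{eq:conseq} is the case for $\nu=N^2$.
\end{proof}

\subsection{Inverting the transform}
The matrix $T$ is always invertible, by Lemma~\ref{lem:sturm}. Theorem~\ref{thm:main} shows that for large $N$ it is also cheap to invert, or to make exactly orthogonal.

\begin{corollary}
There is an absolute constant $N_0$ such that the following holds for all $N\ge N_0$, $\nu\ge0$, and $K\geq1$. Each of $T^{-1}$ and the symmetric orthogonal matrix $T(T^2)^{-1/2}$ can be applied to a unit vector, with error at most $2(30N)^{-K}$, using $2K-1$ products with $T$.
\end{corollary}
\begin{proof}
By~\eqref{eq:regimes}, $\|E\|\le1/(30N)$ for large $N$. The two matrices are $T(I+E)^{-1}$ and $T(I+E)^{-1/2}$. Keep $K$ terms of each binomial series, whose coefficients are at most $1$ in magnitude.
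\end{proof}

\section{A lower bound for every grid}\label{sec:opt}
We now allow any points $y_1,\ldots,y_N\in[0,1]$ and any real weights $a_1,\ldots,a_N$, and consider
\begin{equation}\label{eq:U}
U_{kn}=a_k\frac{J_\nu(j_ny_k)}{|J_{\nu+1}(j_n)|},\qquad1\le k,n\le N .
\end{equation}
The matrix $T$ has this form with $y_k=j_k/S$.

\begin{theorem}\label{thm:opt}
For every $\kappa>0$ there are $c_\kappa>0$ and $N_\kappa$ with the following property. If $\nu\ge0$, $|\nu-1/2|\ge\kappa$, and $N\ge N_\kappa$, then every matrix~\eqref{eq:U} satisfies $\|U^\intercal U-I\|\ge c_\kappa|\mu|/R^3$.
\end{theorem}

If $U$ is nearly orthogonal, then the kernel $K(y,y')=\sum_{n\le N}\varphi_n(y)\varphi_n(y')$ nearly vanishes at every pair of distinct grid points. For orthogonal polynomials such vanishing is possible because of the Christoffel--Darboux formula. We show that near $y=1$ the kernel $K$ departs from Christoffel--Darboux form at order $g$, and that three grid points detect this.

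In this section implied constants may depend on $\kappa$, so that $|\mu|\gtrsim1$. By~\eqref{eq:conseq} we then have $z^2\lesssim|\mu|\theta^2$ for $z\geq j_1$, and $N^{-3}\lesssim|g|\lesssim N^{-1}$.

\subsection{The kernel near the boundary}
Let $L$ be the value of $r$ at $\theta=(N+\frac12)\pi$. Note that $L\sim R$.

\begin{lemma}\label{lem:EM}
There are numbers $c_0=\mathcal O(|g|)$ and $c_1,c_2=\mathcal O(N^{-2})$ such that, for all $f\in C^5[0,1]$,
\[
\frac2{L^3}\sum_{n=1}^Nj_n^2f\Big(\frac{r_n^2}{L^2}\Big)=\frac2\pi\int_0^1\!f(k^2)k^2dk+c_0f(0)+c_1f(1)+c_2f'(1)+\mathcal O\Big(\frac{|g|\,\|f\|_{C^5}}{N^{2/3}}\Big).
\]
\end{lemma}
\begin{proof}
Let $\Psi(\theta)=2L^{-3}z^2f(r^2/L^2)$. The Euler--Maclaurin formula for the midpoint rule on $[3\pi/2,(N+\frac12)\pi]$ gives
\[
\sum_{n=2}^N\Psi(n\pi)=\frac1\pi\int\Psi\,d\theta-\frac\pi{24}\big[\partial_\theta\Psi\big]+\mathcal O\Big(\int|\partial_\theta^4\Psi|\,d\theta\Big).
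\]
The boundary term at the upper end is $c_1f(1)+c_2f'(1)$. Both coefficients are $\mathcal O(N^{-2})$, because at that end $z^2/L^3\asymp1/N$ and $\partial_\theta r^2=2zw\asymp L^2/N$.

First let $f(\lambda)=\lambda^i\tilde f(\lambda)$ with $i\in\{0,1\}$ and $\|\tilde f\|_{C^4}\le1$. From $\partial_\theta z=w$, $\partial_\theta w=-\gamma w/2$, and Lemma~\ref{lem:phase} we have $|\partial_\theta^lr^2|\lesssim r^2\theta^{-l}$ for $l\le4$. Hence
\[
|\partial_\theta^l\Psi|\lesssim L^{-3}z^2(r/L)^{2i}\theta^{-l}\lesssim|g|\,(\theta/N)^{2i/3}\,\theta^{2-l}.
\]
So $\Psi(\pi)$, the lower boundary term, and the remainder are all $\mathcal O(|g|N^{-2i/3})$. By Lemma~\ref{lem:phase}, replacing $d\theta$ by $r^2z^{-2}dr$ in the integral changes it by $\mathcal O(|g|\int(\theta/N)^{2i/3}\theta^{-2}d\theta)$, which obeys the same bound. So does the effect of extending the integral down to $r=0$, because $r^3\lesssim|\mu|$ at $\theta=3\pi/2$. What remains is $\frac2\pi\int_0^1f(k^2)k^2dk$.

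Define $c_0$ as the total error for $f=1$, and apply the case $i=1$ to $f-f(0)$.
\end{proof}

Let $\mathcal K(\xi,\eta)=L^{-1}K(1-\xi/L,1-\eta/L)$ and $\mathbf v(\xi)=(\sin\xi,\ \xi\cos\xi)$. Write $\operatorname{si}(\sigma)=-\int_\sigma^\infty y^{-1}\sin y\,dy$, and define
\[
\begin{aligned}
\mathcal K_0(\xi,\eta)&=\frac{\sin(\xi-\eta)}{\pi(\xi-\eta)}-\frac{\sin(\xi+\eta)}{\pi(\xi+\eta)}=\frac2\pi\,\frac{\det(\mathbf v(\xi),\mathbf v(\eta))}{\xi^2-\eta^2},\\
\mathcal M_\tau(\xi,\eta)&=\xi\eta\,(\operatorname{si}(\xi+\eta)+\tau)-(\xi+\eta)\sin\xi\sin\eta .
\end{aligned}
\]

\begin{lemma}\label{lem:local}
There are a number $\tau=\mathcal O(1)$ and a bilinear form $\mathcal B$ on $\mathbb R^2$ of norm $\mathcal O(N^{-2})$ such that, locally uniformly in $\xi,\eta\geq0$ as $N\to\infty$,
\[
\mathcal K(\xi,\eta)=\mathcal K_0(\xi,\eta)+\mathcal B(\mathbf v(\xi),\mathbf v(\eta))+\frac g{2\pi}\mathcal M_\tau(\xi,\eta)+o(g).
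\]
\end{lemma}
\begin{proof}
We have $\varphi_n(1-\xi/L)=\pm\sqrt2j_nL^{-1}s(\xi,r_n^2/L^2)$. Here $s(\xi,\lambda)$ solves $\partial_\xi^2s=(V-\lambda)s$ with $s=0$ and $\partial_\xi s=1$ at $\xi=0$, and
\[
V=\mu L^{-2}\big((1-\xi/L)^{-2}-1\big)=g\xi+o(g).
\]
By Volterra iteration, $s=s_0+gs_1+o(g)$ locally uniformly in $\xi$ and in complex $\lambda=k^2$, where
\[
s_0=\frac{\sin k\xi}k,\qquad s_1=-\frac\xi{4k}\,\partial_ks_0 .
\]
Apply Lemma~\ref{lem:EM} to $f(\lambda)=s(\xi,\lambda)s(\eta,\lambda)$. After one integration by parts in $k$, the integral equals $\mathcal K_0+\frac g{2\pi}\mathcal M_{\pi/2}+o(g)$. The term $c_0f(0)=c_0\xi\eta+o(g)$ changes $\pi/2$ to $\tau=\pi/2+2\pi c_0/g$. In $c_1f(1)+c_2f'(1)$ we may replace $s$ by $s_0$, and the result is bilinear in $\mathbf v(\xi)$ and $\mathbf v(\eta)$.
\end{proof}

\subsection{A three-point obstruction}
For a kernel $\mathcal F$ and points $\xi_1,\xi_2,\xi_3$, define the vector
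\[
\mathcal H(\mathcal F)=\sum_{\rm cyclic}(\xi_1^2-\xi_2^2)\,\mathcal F(\xi_1,\xi_2)\,\mathbf v(\xi_3).
\]
Any three vectors in the plane satisfy $\sum_{\rm cyclic}\det(\mathbf v_1,\mathbf v_2)\mathbf v_3=0$, so $\mathcal H(\mathcal K_0)=0$ identically. The kernel $\mathcal M_\tau$ behaves differently.

\begin{lemma}\label{lem:three}
Let $\tau\in\mathbb R$, and let $\xi_i\in[2^i,2^i+5]$, $i\ge3$, be points for which all the vectors $\mathbf v(\xi_i)$ are parallel. Then $\mathcal H(\mathcal M_\tau)\ne0$ at $(\xi_i,\xi_{i+1},\xi_{i+2})$ for all large $i$.
\end{lemma}
\begin{proof}
Write $\mathbf v(\xi_i)=t(\xi_i)\,\mathbf e$ with $t(\xi_i)\ne0$, and put $X=2^i$. We must show that the cyclic sum of
\[
\frac{(\xi^2-\eta^2)\,\mathcal M_\tau(\xi,\eta)}{t(\xi)t(\eta)}
\]
over the triple, which is $(X,2X,4X)+\mathcal O(1)$, is nonzero. With $\sigma=\xi+\eta$ we have $\operatorname{si}(\sigma)=-(\sigma^{-1}-2\sigma^{-3})\cos\sigma-\sigma^{-2}\sin\sigma+\mathcal O(\sigma^{-4})$.

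Suppose that $\mathbf e=(1,a)$. Then $t(\xi)=\sin\xi$ and $\cot\xi=a/\xi$ at each point. The part of the summand that does not involve $\tau$ is
\[
-(\xi^3-\eta^3)-(a^2+a)(\xi-\eta)-\frac{2\xi\eta(\xi-\eta)}{(\xi+\eta)^2}+\mathcal O_a(1).
\]
Its cyclic sum is $\frac{28}{75}X+\mathcal O_a(1)$. Since $|\sin\xi_i|\to1$, the remaining part sums to $\tau X^4(\pm6\pm96\pm60+o(1))$. The total is nonzero for large $X$, whether or not $\tau=0$.

Suppose instead that $\mathbf e=(0,1)$. Then $\sin\xi=0$ and $t(\xi)=\xi\cos\xi$ at each point. The part without $\tau$ is $-(\xi-\eta)+2(\xi-\eta)/\sigma^2+\mathcal O(X^{-2})$, with cyclic sum $-\frac7{75}X^{-1}+\mathcal O(X^{-2})$. The remaining part is $\tau(\xi^2-\eta^2)\cos\xi\cos\eta$. Its cyclic sum is $0$ if the three cosines are equal, and has magnitude $\gtrsim|\tau|X^2$ otherwise. Again the total is nonzero for large $X$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}
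Suppose that the theorem fails. Then there is a sequence of admissible orders and matrices with $N\to\infty$ and $\epsilon=\|U^\intercal U-I\|=o(g)$. By continuity we may assume that all $y_k$ lie in $(0,1)$, and write $U_{kn}=\tilde a_k\varphi_n(y_k)$. Since $U$ is square, $\|UU^\intercal-I\|=\epsilon$ as well. Hence
\begin{equation}\label{eq:offdiag}
|K(y_k,y_l)|\le\frac\epsilon{1-\epsilon}\sqrt{K(y_k,y_k)K(y_l,y_l)},\qquad k\ne l .
\end{equation}

We first show that there are grid points near the boundary. Let $\varphi=(\varphi_1,\ldots,\varphi_N)^\intercal$. The $k$th component of $U^{-\intercal}\varphi(y)$ vanishes at the $N-1$ distinct points $y_l$ with $l\ne k$. By Lemma~\ref{lem:sturm} it vanishes nowhere else in $(0,1)$. So if $[y,y']\subset(0,1)$ contains no grid point, then $\varphi(y)^\intercal(U^\intercal U)^{-1}\varphi(y')>0$, and therefore
\[
K(y,y')\ge-\frac\epsilon{1-\epsilon}\sqrt{K(y,y)K(y',y')} .
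\]
On the other hand, $\mathcal K\to\mathcal K_0$ and $\mathcal K_0(\xi,\xi+3\pi/2)<0$ for every $\xi>0$. Thus, for each $i\ge3$ and all large $N$, there is a grid point $1-\xi_i^N/L$ with $\xi_i^N\in[2^i,2^i+5]$. Pass to a subsequence along which $\xi_i^N\to\xi_i$ for every $i$, and along which the number $\tau$ of Lemma~\ref{lem:local} converges to some $\tau_*$.

Fix three of these indices. By~\eqref{eq:offdiag}, $\mathcal K=o(g)$ at each pair of the three grid points. By Lemma~\ref{lem:local}, $\mathcal K_0=\mathcal O(N^{-2}+|g|)$ at each pair. The three vectors $\mathbf v(\xi_i^N)$ have length at least $1$, so they are parallel up to an error $\mathcal O(N^{-2}+|g|)$. In particular, all the limits $\mathbf v(\xi_i)$ are parallel.

Now apply $\mathcal H$ at these three grid points to the expansion in Lemma~\ref{lem:local}. We have $\mathcal H(\mathcal K)=o(g)$ and $\mathcal H(\mathcal K_0)=0$. The contribution of $\mathcal B$ would vanish if the three vectors were exactly parallel, because $\sum_{\rm cyclic}(\xi_1^2-\xi_2^2)=0$. It is therefore $\mathcal O(N^{-4}+|g|N^{-2})$, and this is $o(g)$ since $|g|\gtrsim N^{-3}$. Dividing by $g$ and letting $N\to\infty$ shows that $\mathcal H(\mathcal M_{\tau_*})=0$ at every triple of the points $\xi_i$. This contradicts Lemma~\ref{lem:three} and proves the theorem.

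\section*{Conclusion}
The DHT fails to be its own inverse by an amount asymptotic to $|\mu|/(4R^3)$, uniformly in the order $\nu\geq0$. This is $\mathcal O(N^{-3})$ for a fixed order and $\mathcal O(N^{-1})$ in the worst case, so for large $N$ a few forward transforms give an accurate inverse. For large $N$ and orders bounded away from $1/2$, changing the sample points and weights can gain at most a constant factor. We have not computed the constants $C$, $N_0$, $c_\kappa$, and $N_\kappa$, or the rate of convergence in Theorem~\ref{thm:main}. The test vectors in its proof suggest that the constant $1/4$ is approached slowly.

\end{document}
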